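# A Multilinear Grothendieck Inequality and the Weakest Constraint Qualification for Analytic Objectives in $C(\Omega)$, $L^\infty$ and C\*-Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be an arbitrary subset of $C(\Omega)$, of $L^\infty$, or of the self-adjoint part of a unital C\*-algebra. We determine the derivatives of all real analytic objective functions having a local maximum on $S$ at a given point. Each is already the derivative of a concave linear-quadratic objective with the same property. This gives a constraint qualification, expressed by a new cone of tangents, which is necessary and sufficient for the Gould–Tolle form of the Kuhn–Tucker condition to hold for all analytic objectives. We obtain the corresponding result for objectives that agree with a polynomial up to $O(\|x-x_0\|^k)$, $k\ge2$. In $\mathbb R\times L^\infty[0,1]$ these qualifications become strictly weaker at each increase of $k$. The proofs rest on an extension of Grothendieck's inequality to every degree: on self-adjoint contractions, a bounded $d$-linear form is dominated by a sum of $d$ mean squares.

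## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $g:X\to Y$ be differentiable, and let $A_x\subseteq X$ and $A_y\subseteq Y$. We consider the problem

$$\text{maximize } f(x)\quad\text{subject to}\quad x\in S=A_x\cap g^{-1}(A_y). \tag{1.1}$$

A multiplier rule at $x_0\in S$ asserts that $Df(x_0)$ lies in a prescribed set whenever $x_0$ is a local solution. To find the weakest constraint qualification for such a rule, one must identify all the derivatives that can occur.

Gould and Tolle did this in Euclidean space [8] and then, sharpening the work of Guignard [11], in reflexive spaces [9]. Their objectives need only be differentiable at $x_0$. They point out that a differentiable norm allows the objectives to be made differentiable everywhere. The subsequent theory of tangent and normal cones [3], [6], [18] likewise obtains smooth objectives from a smooth norm or bump function, and much current work is set in Asplund spaces, for example [16].

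The classical spaces of control theory, $C[0,1]$ and $L^\infty[0,1]$, are not reflexive and have no Fréchet differentiable bump function [7]. Smooth objectives on these spaces are therefore scarce, and they may obey multiplier rules that other objectives violate. We determine these rules exactly for analytic objectives, a class which includes all continuous polynomials. In $C(\Omega)$ it turns out to be enough to test

$$f(x)=x^*(x-x_0)-\int_\Omega (x-x_0)^2\,d\mu ,\qquad \mu \text{ a finite positive measure}. \tag{1.2}$$

The analogous statement in Hilbert space follows at once from Taylor's formula. It is false in the reflexive space $\mathbb R\times\ell_4$ (example 6.3).

The reason for (1.2) is that the Taylor remainder of *every* analytic function on $C(\Omega)$ is locally bounded by $\int h^2d\mu$ for some $\mu$. Estimates of this kind are the hypotheses of the two-norm theory of sufficient conditions [14], [17], [5], where they are verified from the integral structure of the problem. We derive them from analyticity alone, with a measure depending on the function and the point.

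For the quadratic term the estimate is Grothendieck's inequality [10], extended to C\*-algebras by Pisier [20] and Haagerup [12]. For higher terms the most direct extensions of that inequality are false; see Varopoulos [23] and the survey [21]. The closest positive results known to us are Pełczyński's qualitative continuity theorem for polynomials [19] and the multilinear inequalities of Blei [1], Tonge [22] and Carne [4]. In its diagonal form, the Blei–Tonge inequality corresponds to (4.3) below with all weights equal to one. A dominating measure requires arbitrary weights. We prove this stronger inequality in every unital C\*-algebra. To our knowledge it is new for all degrees $d\ge3$, even in the commutative case. Our reduction to forms that attain their norm at the unit follows the bilinear arguments of Kaijser and Sinclair [15] and Haagerup [12].

We also treat objectives with a Taylor expansion of finite order at $x_0$. The resulting qualifications are necessary and sufficient for those classes, and hence sufficient for $C^k$ objectives. We do not claim that they are necessary for the smaller class $C^k$.

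## 2. Definitions and terminology

From now on $\mathfrak A$ is a unital C\*-algebra and $X$ is the real Banach space of its self-adjoint elements. The space $Y$ is arbitrary. A *state* is a positive functional $\varphi$ with $\varphi(1)=1$.

The reader may take $X=C(\Omega)$ with $\Omega$ compact. A state is then a probability measure, and $\varphi(h^2)=\int h^2d\varphi$. The spaces $L^\infty$, their $\mathbb R^m$-valued versions, and finite products of such spaces are all covered. So is $C^1[0,1]$, under the identification $h\mapsto(h(0),h')$.

Besides the continuous functional calculus, we use two standard facts. A functional $\psi$ with $\|\psi\|=\psi(1)=1$ is a state. The norm of a positive element is the largest value that a state takes on it; in particular, $0\le p\le q$ implies $\|p\|\le\|q\|$.

For $B\subseteq X$, the polar cone is $B'=\{x^*\in X^*:x^*\le0\text{ on }B\}$. A bar over a subset of $X^*$ denotes weak\* closure. The index $k$ takes the values $2,3,\dots$ and the symbol $\omega$. We put

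$$\rho_k(h)=\|h\|^k\quad(k\text{ finite}),\qquad \rho_\omega(h)=0 .$$

**DEFINITION 1.** Let $f$ be a continuous real function near $x_0$. For finite $k$, it is *of class $k$ at $x_0$* if $f(x_0+h)=P(h)+O(\|h\|^k)$ for some continuous polynomial $P$. It is *of class $\omega$*, or *analytic*, at $x_0$ if for some $M,R>0$

$$f(x_0+h)=\sum_{d\ge0}P_d(h)\quad(\|h\|<R),\qquad \|P_d\|\le MR^{-d}, \tag{2.1}$$

where $P_d$ is a continuous $d$-homogeneous polynomial. We write $DF_k(x_0)$ for the set of derivatives $Df(x_0)$ of functions of class $k$ at $x_0$ that have a local maximum on $S$ at $x_0$.

Every $C^k$ function is of class $k$. Each $DF_k(x_0)$ is a convex cone.

**DEFINITION 2** (Gould and Tolle [9]). The *weak cone of tangents* $T_w(B,z_0)$ consists of the weak limits of sequences $\lambda_n(z_n-z_0)$ with $\lambda_n\ge0$, $z_n\in B$ and $z_n\to z_0$. Its closed convex hull is $R_w(B,z_0)$. For problem (1.1), set

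$$K_w(x_0)=\{z: Dg(x_0)z\in R_w(A_y,g(x_0))\},\qquad B_w^*(x_0)=\{y^*\circ Dg(x_0):y^*\in T_w'(A_y,g(x_0))\}.$$

**DEFINITION 3.** The *mean-square cone of tangents of order $k$*, $T_k(S,x_0)$, consists of those $z\in X$ with the following property. For every $\varepsilon>0$ there are finitely many $\lambda_i\ge0$ and $h_i\in S-x_0$ such that

$$\|h_i\|<\varepsilon,\qquad \Big\|\sum_i\lambda_ih_i-z\Big\|<\varepsilon,\qquad \Big\|\sum_i\lambda_ih_i^2\Big\|+\sum_i\lambda_i\rho_k(h_i)<\varepsilon . \tag{2.2}$$

The squares in (2.2) are added before the norm is taken. For $k=\omega$, many variations with disjoint supports therefore cost no more than the most expensive one. These cones have the following properties.

(i) $T_k(S,x_0)$ is a closed convex cone.

(ii) $R_w(S,x_0)\subseteq T_2(S,x_0)\subseteq T_3(S,x_0)\subseteq\dots\subseteq T_\omega(S,x_0)$.

(iii) If $X$ is finite-dimensional, all the cones $T_k(S,x_0)$ coincide.

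Property (i) follows by rescaling and concatenating families. In (ii) only the first inclusion needs an argument. If $\lambda_nh_n\to z$ weakly and $h_n\to0$, then $\lambda_n\|h_n\|$ is bounded, so $\lambda_n\|h_n\|^2\to0$. By Mazur's theorem, suitable convex combinations of the tails satisfy (2.2). For (iii), represent $\mathfrak A$ by $n\times n$ matrices. Then $\sum\lambda_i\|h_i\|^2\le\operatorname{tr}\sum\lambda_ih_i^2\le n\|\sum\lambda_ih_i^2\|$.

## 3. Statement of main results

Gould and Tolle [9, lemma 4.1] proved, for arbitrary Banach spaces, that

$$\overline{B_w^*(x_0)}=K_w'(x_0). \tag{3.1}$$

Their optimality condition is $Df(x_0)\in\overline{B_w^*(x_0)}$, and their qualification is equivalent to $K_w(x_0)\subseteq R_w(S,x_0)$. To find its exact counterpart for our classes of objectives, we first prove an inequality.

**THEOREM 1.** *Let $d\ge2$ and let $\Phi$ be a bounded complex $d$-linear form on $\mathfrak A$. There are states $\varphi_1,\dots,\varphi_d$ such that*

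$$|\Phi(x_1,\dots,x_d)|\le 22\,d\,\|\Phi\|\sum_{j=1}^d\varphi_j(x_j^2) \tag{3.2}$$

*for all $x_j\in X$ with $\|x_j\|\le1$. Consequently, for all $x_j\in X$,*

$$|\Phi(x_1,\dots,x_d)|\le 22\,d^2\|\Phi\|\max_{j\ne l}\Big(\varphi_j(x_j^2)^{1/2}\varphi_l(x_l^2)^{1/2}\prod_{m\ne j,l}\|x_m\|\Big). \tag{3.3}$$

The case $d=2$ is the Grothendieck–Pisier–Haagerup theorem, which we quote. The constants grow slowly enough to allow summation over a Taylor series.

**COROLLARY 1.** *If $f$ is analytic at $x_0\in X$, there are a positive functional $\varphi$ and $r>0$ such that, for $\|h\|\le r$,*

$$|f(x_0+h)-f(x_0)-Df(x_0)h|\le\varphi(h^2), \tag{3.4}$$

$$\big|f(x_0+h)-f(x_0)-Df(x_0)h-\tfrac12D^2f(x_0)(h,h)\big|\le r^{-1}\|h\|\,\varphi(h^2). \tag{3.5}$$

We can now describe the derivatives of the objectives. No assumption is made on the set $S$.

**THEOREM 2.** *Let $x_0\in S\subseteq X$ and $k\in\{2,3,\dots,\omega\}$. For $x^*\in X^*$ the following are equivalent.*

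(a) *$x^*\in DF_k(x_0)$.*

(b) *There are a positive functional $\varphi$ and numbers $c\ge0$, $r>0$ such that*
$$x^*(h)\le\varphi(h^2)+c\rho_k(h)\qquad\text{for all } h\in S-x_0 \text{ with } \|h\|<r .$$

(c) *There are $c\ge0$ and $r>0$ such that*
$$\sum_i\lambda_ix^*(h_i)\le c\Big(\Big\|\sum_i\lambda_ih_i^2\Big\|+\sum_i\lambda_i\rho_k(h_i)\Big)$$
*for all finite families $\lambda_i\ge0$, $h_i\in S-x_0$ with $\|h_i\|<r$.*

*Moreover,*

$$\overline{DF_k(x_0)}=T_k'(S,x_0). \tag{3.6}$$

For $k=\omega$, condition (b) is the reduction announced in (1.2).

**COROLLARY 2.** *Let $A^*$ be any subset of $X^*$. Suppose that $Df(x_0)\in A^*$ for every objective of the form $f(x)=x^*(x-x_0)-\varphi((x-x_0)^2)$, with $\varphi$ positive, for which $x_0$ is a local solution of (1.1). Then the same holds for every analytic objective for which $x_0$ is a local solution.*

By (3.1) and (3.6), the inclusion $DF_k(x_0)\subseteq\overline{B_w^*(x_0)}$ is equivalent to $T_k'(S,x_0)\subseteq K_w'(x_0)$. Since $T_k(S,x_0)$ is a closed convex cone, we obtain the weakest constraint qualification.

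**COROLLARY 3.** *For each $k\in\{2,3,\dots,\omega\}$, the optimality condition $DF_k(x_0)\subseteq\overline{B_w^*(x_0)}$ holds if and only if*

$$K_w(x_0)\subseteq T_k(S,x_0). \tag{3.7}$$

For finitely many constraints, $B_w^*(x_0)$ is finitely generated and so weak\* closed.

**COROLLARY 4.** *Let $S=\{x\in A_x: g_j(x)\le0\ (j\le p),\ g_j(x)=0\ (p<j\le m)\}$. Then (3.7) is necessary and sufficient for every objective of class $k$ with a local maximum on $S$ at $x_0$ to admit multipliers:*

$$Df(x_0)=\sum_{j=1}^m\nu_jDg_j(x_0),\qquad \nu_j\ge0,\quad \nu_jg_j(x_0)=0\quad(j\le p).$$

By property (ii), the Gould–Tolle qualification implies (3.7) for every $k$. Example 6.1 gives, for each finite $k$, a single polynomial constraint that satisfies (3.7) at order $k+1$ but not at order $k$.

## 4. Proof of theorem 1

We use two published results.

**(A)** (Haagerup [12].) *For every bounded bilinear form $\Phi$ on a C\*-algebra there are states $\alpha_1,\alpha_2,\beta_1,\beta_2$ with*
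$$|\Phi(a,b)|\le\|\Phi\|\big(\alpha_1(a^*a)+\alpha_2(aa^*)\big)^{1/2}\big(\beta_1(b^*b)+\beta_2(bb^*)\big)^{1/2}.$$

**(B)** (Bohnenblust and Karlin [2].) *In a complex Banach algebra with a unit of norm one, every element $\tau$ satisfies*
$$\|\tau\|\le e\,\sup\{|U(\tau)|: U\text{ a linear functional with }\|U\|=U(1)=1\}.$$

Result (A) gives (3.2) for $d=2$, with $\varphi_1=(\alpha_1+\alpha_2)/2$ and $\varphi_2=(\beta_1+\beta_2)/2$. It is not needed for $d\ge3$.

In the first three lemmas, $U$ is a complex $d$-linear form on $\mathfrak A$ with

$$\|U\|=U(1,\dots,1)=1. \tag{4.1}$$

Put $\psi_j(a)=U(1,\dots,1,a,1,\dots,1)$, with $a$ in the $j$th place. Then $\|\psi_j\|=\psi_j(1)=1$, so each $\psi_j$ is a state.

**LEMMA 4.1.** *If $0\le c_j\le1$ for all $j$, then*
$$1-\operatorname{Re}U(1-c_1,\dots,1-c_d)\le2\sum_j\psi_j(c_j).$$

*Proof.* For complex $z$ with $|z|\le1$, the functional calculus gives $\|1-c_j+zc_j\|\le1$. Hence the polynomial
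$$q(z)=U(1-c_1+zc_1,\dots,1-c_d+zc_d)$$
has modulus at most one on the unit disc. Also $q(1)=1$ and $q'(1)=\sum_j\psi_j(c_j)$.

The function $1-\operatorname{Re}q$ is nonnegative and harmonic on the disc. By Harnack's inequality,
$$1-\operatorname{Re}q(s)\ge\frac{1-s}{1+s}\,\big(1-\operatorname{Re}q(0)\big),\qquad 0<s<1.$$
Divide by $1-s$ and let $s\to1$. ∎

The next lemma has the desired form except in one variable.

**LEMMA 4.2.** *Let $a_j\in X$ with $\|a_j\|\le1$, and fix an index $m$. Then*
$$|U(a_1,\dots,a_d)|\le4\Big(\psi_m(|a_m|)+\sum_{j\ne m}\psi_j(a_j^2)\Big).$$

*Proof.* Put $c_m=|a_m|$. For $j\ne m$ put $c_j=1-(1-a_j^2)^{1/2}$, so that $0\le c_j\le a_j^2$.

Let $\zeta$ be uniformly distributed on the unit circle, and let $\epsilon_j$ $(j\neq m)$ be uniform random signs, all independent. Set
$$u_m=1-c_m+\zeta a_m,\qquad u_j=1-c_j+i\epsilon_ja_j\quad(j\ne m).$$
The element $u_m$ is a contraction, and the other $u_j$ are unitary. Therefore
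$$W=1-\operatorname{Re}U(u_1,\dots,u_d)\ge0 .$$
By independence and lemma 4.1,
$$\mathbb EW=1-\operatorname{Re}U(1-c_1,\dots,1-c_d)\le2\sum_j\psi_j(c_j).$$

Let $\chi=\bar\zeta\prod_{j\ne m}\epsilon_j$, so that $\mathbb E\chi=0$. Expanding by multilinearity gives
$$\mathbb E\big[\chi\,U(u_1,\dots,u_d)\big]=i^{d-1}U(a_1,\dots,a_d).$$
The complex conjugate of $U(u_1,\dots,u_d)$ is affine in $\bar\zeta$, and $\mathbb E\bar\zeta=\mathbb E\bar\zeta^2=0$. Its product with $\chi$ therefore has mean zero. It follows that
$$\mathbb E[\chi W]=-\tfrac12\,i^{d-1}U(a_1,\dots,a_d).$$
Since $|\chi|=1$ and $W\ge0$, we conclude that $|U(a_1,\dots,a_d)|\le2\,\mathbb EW$. ∎

We remove the exceptional variable by decomposing according to amplitude. This is where $d\ge3$ is used.

**LEMMA 4.3.** *If $d\ge3$ and $x_j\in X$ with $\|x_j\|\le1$, then*

$$|U(x_1,\dots,x_d)|\le8d\sum_j\psi_j(x_j^2). \tag{4.2}$$

*Proof.* For $n\ge0$ let $\theta_n(s)=\max(-2^{-n},\min(s,2^{-n}))$ and $x_{j,n}=\theta_n(x_j)$. Then $x_{j,0}=x_j$ and $\|x_{j,n}\|\le2^{-n}$. Telescoping gives
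$$U(x_1,\dots,x_d)=\sum_{n\ge0}\sum_{m=1}^dU\big(x_{1,n+1},\dots,x_{m-1,n+1},\;x_{m,n}-x_{m,n+1},\;x_{m+1,n},\dots,x_{d,n}\big).$$

Fix $n$ and $m$. Let $a_1,\dots,a_d$ be the arguments of the corresponding term, each multiplied by $2^n$. They are self-adjoint contractions, and $a_j^2\le4^nx_j^2$ for $j\ne m$. For real $s$ we have
$$|\theta_n(s)-\theta_{n+1}(s)|\le\max(|s|-2^{-n-1},0)\le2^ns^2,$$
and so $|a_m|\le4^nx_m^2$.

By lemma 4.2, the term has modulus at most $2^{-nd}\cdot4\cdot4^n\sum_j\psi_j(x_j^2)$. Since $\sum_n2^{-n(d-2)}\le2$, summing over $n$ and $m$ gives (4.2). ∎

The last lemma is the usual minimax step in proofs of domination theorems.

**LEMMA 4.4.** *Let $\Sigma$ be a nonempty compact convex set in a locally convex space, and let $\mathcal D$ be a family of continuous affine real functions on $\Sigma$. Suppose that every finite nonnegative combination of members of $\mathcal D$ has a nonnegative maximum. Then at some point of $\Sigma$ all members of $\mathcal D$ are nonnegative.*

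*Proof.* By compactness it suffices to treat finitely many members $\Delta_1,\dots,\Delta_n$. They map $\Sigma$ onto a compact convex subset of $\mathbb R^n$. If this subset missed the nonnegative orthant, separation would give $\lambda_i\ge0$ with $\sum\lambda_i\Delta_i<0$ throughout $\Sigma$. This contradicts the hypothesis. ∎

*Proof of theorem 1.* Let $d\ge3$. The $d$-fold projective tensor product of $\mathfrak A$ is a complex Banach algebra with a unit of norm one. Its dual is isometrically the space of bounded $d$-linear forms. Thus the functionals in (B) are exactly the forms satisfying (4.1).

Take finitely many weights $\lambda_i\ge0$ and tuples $\xi_i=(x_{i1},\dots,x_{id})$ of self-adjoint contractions. Choose scalars $\sigma_i$ of modulus one with $\sigma_i\Phi(\xi_i)=|\Phi(\xi_i)|$, and put
$$\tau=\sum_i\lambda_i\sigma_i\,x_{i1}\otimes\dots\otimes x_{id}.$$
For every $U$ satisfying (4.1), lemma 4.3 gives
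$$|U(\tau)|\le8d\sum_j\psi_j\Big(\sum_i\lambda_ix_{ij}^2\Big)\le8d\sum_j\Big\|\sum_i\lambda_ix_{ij}^2\Big\|.$$
Since $8e<22$, result (B) yields

$$\sum_i\lambda_i|\Phi(\xi_i)|=\Phi(\tau)\le22\,d\,\|\Phi\|\sum_j\Big\|\sum_i\lambda_ix_{ij}^2\Big\|. \tag{4.3}$$

Let $\Sigma$ be the product of $d$ copies of the state space, with the weak\* topology. To each tuple $\xi=(x_1,\dots,x_d)$ of self-adjoint contractions associate the function
$$\Delta_\xi(\varphi_1,\dots,\varphi_d)=22\,d\,\|\Phi\|\sum_j\varphi_j(x_j^2)-|\Phi(\xi)|.$$
Inequality (4.3) is exactly the hypothesis of lemma 4.4 for these functions. This proves (3.2).

For (3.3), with any $d\ge2$, we may assume that $\|x_j\|=1$ for all $j$. Let $a\ge b$ be the two largest of the numbers $\varphi_j(x_j^2)^{1/2}$. Multiply the variable corresponding to $a$ by $s\in(0,1]$ and apply (3.2):
$$s\,|\Phi(x_1,\dots,x_d)|\le22\,d\,\|\Phi\|\,\big(s^2a^2+(d-1)b^2\big).$$
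If $b>0$, take $s=b/a$. If $b=0$, divide by $s$ and let $s\to0$. In both cases (3.3) follows. ∎

## 5. Proof of theorem 2

We first establish the remainder estimates.

*Proof of corollary 1.* Write $f$ as in (2.1), and let $d\ge2$. By the polarization formula, the symmetric $d$-linear form on $X$ that generates $P_d$ has norm at most $(d^d/d!)\|P_d\|\le e^d\|P_d\|$. Its complex multilinear extension to $\mathf{A}=X+iX$ has norm at most $(2e)^d\|P_d\|$.

Apply (3.2) to this extension with every argument equal to $h/\|h\|$. If $\gamma_d$ denotes the average of the $d$ states, we obtain
$$|P_d(h)|\le22\,d^2(2e)^d\|P_d\|\,\|h\|^{d-2}\gamma_d(h^2).$$

Put $r=R/(4e)$ and $b_d=22\,d^2(2e)^d\|P_d\|\,r^{d-2}$. Then $b_d\le22Mr^{-2}d^22^{-d}$, so $\varphi=\sum_{d\ge2}b_d\gamma_d$ is a bounded positive functional. Moreover,
$$|P_d(h)|\le(\|h\|/r)^{d-2}\,b_d\gamma_d(h^2).$$
For $\|h\|\le r$, summing over $d\ge2$ gives (3.4), and summing over $d\ge3$ gives (3.5). ∎

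Theorem 2 follows from the next two lemmas.

**LEMMA 5.1.** *Conditions* (a), (b) *and* (c) *are equivalent.*

*Proof.* Let $f$ be of class $k$ at $x_0$. Apply (3.4) to $f$ if $k=\omega$, and to the polynomial of definition 1 if $k$ is finite. For small $h$ this gives
$$|f(x_0+h)-f(x_0)-Df(x_0)h|\le\varphi(h^2)+c\rho_k(h).$$
If $f$ has a local maximum on $S$ at $x_0$, then (b) follows for $x^*=Df(x_0)$.

Conversely, suppose that (b) holds. The function
$$f(x_0+h)=x^*(h)-\varphi(h^2)-c\rho_k(h)$$
is of class $k$ at $x_0$, has derivative $x^*$ there, and has a local maximum on $S$ at $x_0$. Thus (a) and (b) are equivalent.

Condition (c) follows from (b) by summation, with a new constant. For the converse, apply lemma 4.4 on the state space to the functions
$$\psi\mapsto c\,\psi(h^2)+c\rho_k(h)-x^*(h),\qquad h\in S-x_0,\ \|h\|<r .$$
The resulting state $\psi$ gives (b) with $\varphi=c\psi$. ∎

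**LEMMA 5.2.** *A vector $z$ belongs to $T_k(S,x_0)$ if and only if $x^*(z)\le0$ for all $x^*\in DF_k(x_0)$.*

*Proof.* Let $z\in T_k(S,x_0)$ and $x^*\in DF_k(x_0)$. Insert the families (2.2) into (c) and let $\varepsilon\to0$. This gives $x^*(z)\le0$.

Now let $z\notin T_k(S,x_0)$, and fix $\varepsilon>0$ for which no family satisfies (2.2). Let $\Gamma\subseteq X\times X\times\mathbb R$ be the convex cone of all triples
$$\Big(\sum_i\lambda_ih_i,\ \ \sum_i\lambda_ih_i^2+p,\ \ \sum_i\lambda_i\rho_k(h_i)+s\Big),$$
where the sums are finite, $\lambda_i\ge0$, $h_i\in S-x_0$, $\|h_i\|<\varepsilon$, $p\ge0$ and $s\ge0$.

Adding $p$ or $s$ cannot decrease the norm of the corresponding component. Hence $(z,0,0)$ has distance at least $\varepsilon$ from $\Gamma$ in the sum norm. By the separation theorem there is a continuous linear functional
$$(u,v,t)\mapsto x^*(u)-\varphi(v)-ct$$
which is positive at $(z,0,0)$ and nonpositive on $\Gamma$.

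Evaluation at $(0,p,0)$ and $(0,0,s)$ shows that $\varphi$ is positive and $c\ge0$. Evaluation at $(h,h^2,\rho_k(h))$ gives (b). Thus $x^*\in DF_k(x_0)$ and $x^*(z)>0$. ∎

Since $DF_k(x_0)$ is a convex cone, (3.6) follows from lemma 5.2 and the bipolar theorem. This completes the proof of theorem 2.

## 6. Supplementary results

We give two further consequences of corollary 1, followed by examples that show the range and the limits of the theorems.

A positive functional on $L^\infty$ may be only finitely additive. A mild continuity assumption removes this difficulty.

**PROPOSITION 6.1.** *Let $X=L^\infty(\mu)$ with $\mu$ finite, and let $f$ be analytic at $x_0$. Suppose that $f(x_0+h_n)\to f(x_0+h)$ whenever $h_n\to h$ almost everywhere within some fixed ball about $0$. Then in corollary 1 one may take $\varphi(v)=\int wv\,d\mu$ with $0\le w\in L^1(\mu)$.*

*Proof.* Take $\varphi$ and $r$ from corollary 1. Decreasing $r$ preserves (3.4) and (3.5), so we may assume that the closed ball of radius $r$ lies in the given ball.

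By the Yosida–Hewitt decomposition [24], $\varphi(v)=\int wv\,d\mu+\varphi_s(v)$ with $w\ge0$ and $\varphi_s$ positive. Here $\varphi_s(1_{E_n})=0$ for an increasing sequence of sets $E_n$ whose union has full measure. For $\|h\|\le r$ put $h_n=h1_{E_n}$. Then $\|h_n\|\le\|h\|$ and $\varphi(h_n^2)\le\int wh^2d\mu$.

The holomorphic functions $\zeta\mapsto\sum_dP_d(h_n)\zeta^d$ are uniformly bounded on the unit disc. On its real diameter they converge to $\sum_dP_d(h)\zeta^d$. By Vitali's theorem, $P_d(h_n)\to P_d(h)$ for every $d$. Now apply (3.4) and (3.5) to $h_n$ and let $n\to\infty$. ∎

The classical two-norm argument [14], [17] can also be run without structural assumptions on the data.

**PROPOSITION 6.2.** *Let $S$ be as in corollary 4, with $f,g_1,\dots,g_m$ analytic at $x_0$ and all $g_j(x_0)=0$. Let $\varphi$ be the sum of the functionals that corollary 1 provides for these functions. Suppose that $L=f-\sum\nu_jg_j$ satisfies $DL(x_0)=0$, with $\nu_j\ge0$ for $j\le p$. Suppose also that, for some real $\gamma$,*
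$$D^2L(x_0)(z,z)\le-\gamma\,\varphi(z^2)$$
*on the critical cone*
$$C=\{z: Df(x_0)z\ge0,\ Dg_j(x_0)z\le0\ (j\le p),\ Dg_j(x_0)z=0\ (j>p)\}.$$
*Then for each $\gamma'<\gamma$ and all sufficiently small $h\in S-x_0$,*
$$f(x_0+h)\le f(x_0)-\tfrac12\gamma'\varphi(h^2).$$

*Proof.* Write $[h]=\varphi(h^2)^{1/2}$. By (3.4), (3.5) and polarization, $D^2L(x_0)$ is bounded with respect to this Hilbertian seminorm.

Suppose that the conclusion fails at a small $h\in S-x_0$. By (3.4), $h$ violates each linear relation defining $C$ by at most $O([h]^2)$. Apply Hoffman's error bound [13] in a finite-dimensional complement of the common kernel of these relations. This gives $z\in C$ with $\|h-z\|=O([h]^2)$. Using (3.5) and $[h]=O(\|h\|)$, we obtain
$$-\tfrac12\gamma'[h]^2<f(x_0+h)-f(x_0)\le L(x_0+h)-L(x_0)\le\big(-\tfrac12\gamma+O(\|h\|)\big)[h]^2 .$$
This is impossible for sufficiently small $h$. ∎

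Our first example shows that the qualifications (3.7) are all different.

**EXAMPLE 6.1.** Let $X=\mathbb R\times L^\infty[0,1]$ and $x_0=0$. Fix a finite $k\ge2$ and impose the single constraint
$$g(t,u)=t^{k+2}-\Big(\int_0^1u^4\Big)^k\le0 .$$
Since $Dg(0)=0$, we have $K_w(0)=X$ and $B_w^*(0)=\{0\}$.

Put $\theta=k/(k+2)$. Every feasible point satisfies
$$t\le\Big(\int u^4\Big)^\theta\le\Big(\int u^2\Big)^\theta\big(\|u\|^k\big)^{1-\theta}\le\int u^2+\|u\|^k. \tag{6.1}$$
Thus the functional $(t,u)\mapsto t$ belongs to $DF_k(0)$. The qualification of order $k$ fails, and so does that of Gould and Tolle.

We claim that nevertheless $T_{k+1}(S,0)=X$. For an integer $j\ge2$ put
$$n=j^{k^2},\qquad r=j^{-(k+1)},\qquad t=j^{-k(k+2)},$$
so that $t^{k+2}=(r^4/n)^k$. Divide $[0,1]$ into $n$ equal intervals $E_i$, and fix $\sigma=\pm1$. The $2n$ points $h=(\sigma t,\pm r1_{E_i})$ are feasible and have norm $r$. Give each of them the weight $\lambda=1/(2nt)$. Then
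$$\sum\lambda h=(\sigma,0),\qquad \sum\lambda h^2=(t,j^{-2}),\qquad \sum\lambda\|h\|^{k+1}=j^{-1}.$$
Hence $(\pm1,0)\in T_{k+1}(S,0)$. Since $S$ contains $\{0\}\times L^\infty$, the claim follows.

Consequently every $C^{k+1}$ objective with a local maximum on $S$ at $0$ has zero derivative there. This conclusion cannot be reached by restricting $u$ to a finite-dimensional subspace. On such a subspace, (6.1) shows that $t-c\int u^2$ has a local maximum at $0$ when $c$ is large.

The next example shows that "analytic" cannot be replaced by "$C^\infty$" in corollaries 1 and 2.

**EXAMPLE 6.2.** Let $I_j\subset\mathbb N$ $(j\ge1)$ be disjoint sets with $4^j$ elements. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $u\in\ell_\infty$ set
$$s_j(u)=\frac1j\log\Big(4^{-j}\sum_{i\in I_j}e^{4j^2u_i}\Big),\qquad \Psi(u)=\sum_j2^{-j}\chi(s_j(u)).$$

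The derivatives of $v\mapsto\log\sum_ie^{v_i}$ are joint cumulants of the directions with respect to a probability measure. In the supremum norm, each is therefore bounded independently of the number of variables. It follows that $\|D^l(\chi\circ s_j)\|\le C_lj^{2l}$, and so $\Psi$ is $C^\infty$. Also $\Psi(0)=0$ and $D\Psi(0)=0$.

In $\mathbb R\times\ell_\infty$ let $S=\{t\le\Psi(u)\}$. The $C^\infty$ objective $t-\Psi(u)$ has a maximum on $S$ at $0$, with derivative $(t,u)\mapsto t$. For $i\in I_j$ we have $s_j(e_i/j)\ge4-\log4>2$, so $h_i=(2^{-j},e_i/j)\in S$. As $j\to\infty$,
$$\sum_{i\in I_j}2^{-j}h_i\to(1,0),\qquad \sum_{i\in I_j}2^{-j}h_i^2\to0 .$$
Hence $(1,0)\in T_\omega(S,0)$. No analytic objective with a local maximum at $0$ has the derivative $(t,u)\mapsto t$.

The reduction to quadratic objectives also depends on the space.

**EXAMPLE 6.3.** In $\mathbb R\times\ell_4$, the polynomial $t-\sum u_i^4$ has a maximum at $0$ on $S=\{t\le\sum u_i^4\}$. Suppose that $t-Q(t,u)$ had a local maximum on $S$ at $0$ for some continuous quadratic form $Q$.

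Averaging over signs gives $|\sum_{i\in I}Q(0,e_i)|\le\|Q\|\,|I|^{1/2}$ for every finite $I$. Thus $Q(0,e_i)\to0$. The mixed terms also tend to zero, because $e_i\to0$ weakly. For small $s>0$ we would therefore have
$$s^4\le\lim_iQ(s^4,se_i)=s^8Q(1,0),$$
which is false.

Finally, the exponent in (3.2) and the number of mean-square factors in (3.3) are best possible.

**EXAMPLE 6.4.** Let $d\ge3$, and let $r_n$ be the Rademacher functions. For $x_j=(u_j,v_j)\in L^\infty[0,1]\times\ell_\infty$ put
$$\Phi(x_1,\dots,x_d)=\sum_n\Big(\int u_1r_n\Big)\Big(\int u_2r_n\Big)\prod_{j\ge3}v_j(n).$$
This form is bounded by Bessel's inequality. At $x_1=x_2=(sr_n,0)$ and $x_3=\dots=x_d=(0,e_n)$, its value is $s^2$. Every state tends to zero along the sequence $(0,e_n)$.

Letting $n\to\infty$ shows that no analogue of (3.3) with three mean-square factors can hold. Letting $s\to0$ afterwards shows that $x_j^2$ in (3.2) cannot be replaced by $|x_j|^q$ with $q>2$, whatever the constant.
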